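\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hD}{\hat{D}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{A Short Proof for Online Iterative RLHF\\ with a General Preference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sample complexity of Reinforcement Learning from Human Feedback (RLHF) when preferences need not come from a reward function. The main theorem of Ye, Xiong, Zhang, Dong, Jiang and Zhang (2024) states that a batch online algorithm, with a greedy main agent and an exploring enhancer, finds an $\epsilon$-approximate Nash policy of the KL-regularized preference game. We prove this theorem, with the same algorithm, assumptions and constants, by applying Markov's inequality to a single product of weights. The resulting inequality replaces both the maximum likelihood analysis and the Chernoff analysis of the original proof. It also shows that the batch size can be divided by the number of iterations. As a by-product we recover their offline bound with a version space of larger radius, and we show that some enlargement is necessary.
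\end{abstract}

\section{Introduction}

\emph{Reinforcement Learning from Human Feedback} (RLHF) trains a language model from comparisons between its responses \cite{christiano}. The model is a policy $\pi$ that answers a prompt $x\in\mathcal X$ with a response $a\sim\pi(\cdot|x)$ in $\mathcal A$. Prompts follow a distribution $d_0$, and training starts from a reference policy $\pi_0$. Since human comparisons can be cyclic, it is natural to model the feedback without a reward.

\begin{definition}[General Preference Oracle]
There is an unknown function $P^*:\mathcal X\times\mathcal A\times\mathcal A\to[0,1]$. A query $z=(x,a^1,a^2)$ returns a fresh label $y\sim\mathrm{Ber}(P^*(z))$, and $y=1$ records a win for $a^1$.
\end{definition}

Ye et al.\ \cite{ye} showed that the Nash policy of the associated KL-regularized game can be learned in few batches of queries. In their main result \cite[Theorem 2]{ye}, the number of batches is governed by an eluder coefficient, and no parameter depends on the strength of the regularization.

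Their proof has the four steps listed in Table~\ref{tab:steps}. The third can be shortened by an observation of Lee et al.\ \cite{lee}, and to our knowledge this gives the simplest proof previously available. Most of the work lies in the first two steps, which that observation does not affect. They are separate concentration arguments, one for the labels and one for the queries. Each has its own good event and its own imported inequality, and each is run batch by batch and then summed.

\begin{table}[h]
\centering\small
\caption{What each step of the proof uses.}\label{tab:steps}
\smallskip
\begin{tabular}{p{4cm}p{5.2cm}p{4.2cm}}
\toprule
\textbf{Step} & \textbf{Ye et al.\ \cite{ye}} & \textbf{This paper}\\
\midrule
In-sample error of the estimate & Martingale exponential inequality; Hellinger versus total variation & Set $P=\hP_t$ in \eqref{eq:key}\\[2pt]
Empirical versus population uncertainty & Multiplicative Chernoff bound in every batch & Drop the first term of \eqref{eq:key}\\[2pt]
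Suboptimality versus estimation error & Uniqueness of the equilibrium; KL identity for Gibbs policies & The regularizers cancel \cite{lee}\\[2pt]
Choice of an iteration & Pigeonhole & Pigeonhole\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We replace both concentration arguments by one inequality (Lemma~\ref{lem:key}), proved from Markov's inequality and two scalar bounds. The theorem follows from it in a few lines. Appendix~\ref{app:online} contains the whole proof and imports no lemma.
\item The shorter proof gives a stronger statement (Theorem~\ref{thm:online}). Up to logarithms, the total number of queries is linear rather than quadratic in the number of iterations, and a good iterate can be identified without a validation set.
\item The same inequality gives the offline bound of \cite[Theorem 1]{ye}, after a correction to one constant in the offline algorithm (Theorem~\ref{thm:offline}).
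\end{itemize}

\section{Problem Formulation}

We work in the setting of \cite{ye}. A \emph{preference function} is a map $P:\mathcal X\times\mathcal A\times\mathcal A\to[0,1]$ with $P(x,a^1,a^2)=1-P(x,a^2,a^1)$. Write $P(\pi^1,\pi^2)$ for its mean when $x\sim d_0$ and the responses $a^1\sim\pi^1(\cdot|x)$, $a^2\sim\pi^2(\cdot|x)$ are drawn independently. For $\eta>0$, the regularized game has payoff
\[
J_P(\pi^1,\pi^2)=P(\pi^1,\pi^2)-K(\pi^1)+K(\pi^2),\qquad
K(\pi)=\eta^{-1}\E_{x\sim d_0}D_{\mathrm{KL}}\big(\pi(\cdot|x)\,\|\,\pi_0(\cdot|x)\big).
\]
The class $\Pi$ consists of the policies that have the same support as $\pi_0$ and finite $K$. The true game is $J=J_{P^*}$.

\medskip\noindent\textbf{Nash Equilibrium.} A pair $(\pi^1,\pi^2)\in\Pi^2$ is a Nash equilibrium of $J_P$ if
\begin{equation}\label{eq:nash}
J_P(\pi,\pi^2)\le J_P(\pi^1,\pi^2)\le J_P(\pi^1,\pi)\qquad\text{for all }\pi\in\Pi .
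\end{equation}
As in \cite{ye}, the existence of equilibria is part of the formulation (see \cite[Proposition 1]{munos}). We do not need uniqueness. Let $(\pi_*^1,\pi_*^2)$ be an equilibrium of $J$.

\medskip\noindent\textbf{Function Approximation.} The learner is given a class $\cP$ of preference functions and can solve the game for each of them.

\begin{assumption}\label{as}
The class $\cP$ is finite and contains $P^*$.
\end{assumption}

\begin{definition}[Nash Equilibrium Oracle]\label{def:oracle}
Given $P\in\cP$, the oracle returns a max-min policy of $J_P$, that is, the first component of a Nash equilibrium.
\end{definition}

\noindent\textbf{Learning Objective.} A policy $\hpi$ is an $\epsilon$-approximate Nash policy if
\[
\Gap(\hpi):=J(\pi_*^1,\pi_*^2)-\inf_{\pi\in\Pi}J(\hpi,\pi)\le\epsilon .
\]

\noindent\textbf{Notations.} We write $P(1|z)=P(z)$, $P(0|z)=1-P(z)$ and $[T]=\{1,\dots,T\}$. Throughout, $\delta\in(0,1)$ and $\epsilon,\lambda>0$.

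\section{Iterative RLHF in the Online Setting}

\subsection{Setup}

In iteration $s$, the learner chooses a pair $(\hpi_s^1,\hpi_s^2)$ using the earlier data. It then draws $m$ independent queries $z_{s,1},\dots,z_{s,m}$ from $d_0$ and this pair, and receives their labels $y_{s,i}$. Let $\E_s$ denote the average over a fresh query from the same distribution. The likelihood at the start of iteration $t$ is
\[
L_t(P)=\prod_{s<t}\prod_{i=1}^m P(y_{s,i}|z_{s,i}),
\]
and the maximum likelihood estimate (MLE) $\hP_t$ maximizes $L_t$ over $\cP$. We compare two models by their empirical and population squared distances,
\[
\hD_t(P,Q)=\frac1m\sum_{s<t}\sum_{i=1}^m\big(P(z_{s,i})-Q(z_{s,i})\big)^2,
\qquad
D_t(P,Q)=\sum_{s<t}\E_s\big[(P-Q)^2\big].
\]

\subsection{Guarantee under Exploration}

\noindent\textbf{Measuring Uncertainty.} The complexity of the class is defined through $D_t$, whereas the algorithm explores using $\hD_t$.

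\begin{definition}[Information Ratio and Eluder Coefficient \cite{ye}]
The information ratio and its empirical version are
\[
\Gamma_t(\pi^1,\pi^2)=\max_{P\in\cP}\frac{|P(\pi^1,\pi^2)-\hP_t(\pi^1,\pi^2)|}{\sqrt{\lambda+D_t(P,\hP_t)}},
\qquad
\tG_t(\pi^1,\pi^2)=\max_{P\in\cP}\frac{|P(\pi^1,\pi^2)-\hP_t(\pi^1,\pi^2)|}{\sqrt{\lambda+\hD_t(P,\hP_t)}} .
\]
Without arguments, $\Gamma_t$ and $\tG_t$ denote their values at $(\hpi_t^1,\hpi_t^2)$. The eluder coefficient $d(\cP,\lambda,T)$ is the supremum of $\sum_{t\le T}\min(1,\Gamma_t^2)$ over sequences of policy pairs and estimates.
\end{definition}

The notation of \cite{ye} leaves the estimates implicit in this supremum. Like the original proof, ours uses only that $\sum_{t\le T}\min(1,\Gamma_t^2)\le d(\cP,\lambda,T)$ along the run of Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Equilibrium learning with an enhancer (Algorithm 2 of \cite{ye})}\label{alg}
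\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE \emph{Main agent:} obtain $\hpi_t^1$ by calling the oracle of Definition~\ref{def:oracle} on the MLE $\hP_t$.
\STATE \emph{Enhancer:} choose $\hpi_t^2$ to maximize $\tG_t(\hpi_t^1,\cdot)$ over $\Pi$.
\STATE Draw and label $m$ queries using $(\hpi_t^1,\hpi_t^2)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:online}
\hyperref[app:online]{\textup{[Proof]}}
Under Assumption~\ref{as}, run Algorithm~\ref{alg} with $m\lambda\ge\log(T|\cP|^2/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Gap(\hpi_t^1)\le\sqrt{3\lambda}\,\tG_t\le3\sqrt\lambda\,\Gamma_t\qquad\text{for all }t\in[T].
\end{equation}
If also $\lambda\le\epsilon^2/9$ and $T>d(\cP,\lambda,T)$, then on this event $\Gap(\hpi_{t_0}^1)\le\epsilon$ for some $t_0\in[T]$.
\end{theorem}

Theorem 2 of \cite{ye} is the last conclusion for the parameters
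\[
T=\min\{n\ge1:n\ge2d(\cP,\lambda,n)\},\qquad
m=\frac{18T\log(2T|\cP|/\delta)}{\epsilon^2},\qquad
\lambda=\frac{2T\log(2T|\cP|/\delta)}{m}.
\]
These satisfy our hypotheses, because $\lambda=\epsilon^2/9$, $d(\cP,\lambda,T)\le T/2<T$, and $m\lambda\ge2\log(2T|\cP|/\delta)\ge\log(T|\cP|^2/\delta)$. That theorem also names a parameter $\beta$, which the algorithm does not use.

With the same $T$ and $\lambda$, Theorem~\ref{thm:online} allows $m=\lceil9\epsilon^{-2}\log(T|\cP|^2/\delta)\rceil$, which saves a factor of $T$. Moreover, the enhancer already computes $\tG_t$, and by \eqref{eq:main} the iteration with the smallest $\tG_t$ is a valid choice of $t_0$.

\medskip\noindent\textbf{Key Ideas.} We need the MLE to be close to $P^*$ on the sample. We also need every model that is close to the MLE on the sample to be close to it in population. The following lemma states both facts as one inequality.

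\begin{lemma}\label{lem:key}
Under Assumption~\ref{as}, fix $t$ and any rule for choosing the policy pairs from earlier data. With probability at least $1-|\cP|^2e^{-m\lambda}$,
\begin{equation}\label{eq:key}
\hD_t(P^*,\hP_t)+D_t(P,\hP_t)\le2\hD_t(P,\hP_t)+2\lambda\qquad\text{for all }P\in\cP .
\end{equation}
\end{lemma}

To prove it, we put a fixed model $Q$ in place of $\hP_t$, exponentiate the three distances, and multiply by $\sqrt{L_t(Q)/L_t(P^*)}$. The result is a product with one factor per sample, and each factor has conditional mean at most one. Markov's inequality bounds the product for all pairs $(P,Q)$. At $Q=\hP_t$ the likelihood ratio is at least one and can be discarded. Because the product runs over all batches at once, the logarithmic cost is paid once rather than $T$ times.

\section{A Consequence for the Offline Setting}

\subsection{Setup}

Offline data form a single batch of $n$ labeled queries drawn from fixed behavior policies. We take $t=2$ and $m=n$ above, and abbreviate $\hP=\hP_2$, $\hD(P)=\hD_2(P,\hP)$ and $D(P)=D_2(P,\hP)$. Given a squared radius $r$, Algorithm 1 of \cite{ye} outputs
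\[
\hpi\in\operatorname*{argmax}_{\pi^1\in\Pi}\ \inf_{\pi\in\Pi}\ \min_{P\in\widehat\cP}J_P(\pi^1,\pi),
\qquad
\widehat\cP=\{P\in\cP:n\hD(P)\le r\}.
\]
With the convention $0/0=0$, the coverage coefficient is
\[
\cC=\sup_{\pi\in\Pi}\max_{P\in\cP}\frac{\big(P(\pi_*^1,\pi)-\hP(\pi_*^1,\pi)\big)^2}{D(P)} .
\]

\subsection{Guarantee under Pessimism}

\begin{theorem}\label{thm:offline}
\hyperref[app:offline]{\textup{[Proof]}}
Under Assumption~\ref{as}, let $\beta^2=2\log(|\cP|/\delta)$ and $r=2\beta^2$. With probability at least $1-\delta$, we have $\Gap(\hpi)\le4\beta\sqrt{\cC/n}$.
\end{theorem}

Theorem 1 of \cite{ye} states the same bound with $r=\beta^2/2$. That version space can miss $P^*$ with probability greater than $\delta$, and Appendix~\ref{app:example} gives an instance where the bound then fails. The issue concerns only this constant, and the online theorem holds as stated in \cite{ye}.

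\section{Related Work}

\noindent\textbf{Theory of RLHF under General Preferences.} Dud\'ik et al.\ \cite{dudik} studied equilibria of preference games in contextual dueling bandits, and Munos et al.\ \cite{munos} studied the KL-regularized game for language models. The pairing of a main agent with an enhancer comes from the reward-based work of Xiong et al.\ \cite{xiong}, and the eluder coefficient descends from Russo and Van Roy \cite{russo}. The closest work is \cite{ye}. We take from it the algorithms, the use of the information ratio, the pigeonhole step and the pessimism argument. We bound the gap by the estimation error by noting that the game has value $1/2$ and that the regularizers cancel. This step appears in Lee et al.\ \cite[Section 3.1]{lee}, and we claim no novelty for it.

Several later papers use the curvature of the regularizer to obtain faster rates. Wu et al.\ \cite{wu} prove logarithmic regret for greedy sampling, with a factor exponential in $\eta$. Lee et al.\ \cite{lee} treat generalized bilinear preferences under feature coverage. Nan et al.\ \cite{nan} obtain logarithmic regret, linear in $\eta$, with an explorer that searches over responses for each prompt. Zhang, Chen and Jiang \cite{zcj} obtain a fast offline rate without pessimism. These results concern other algorithms and their fast rates depend on $\eta$, so they do not contain Theorem~\ref{thm:online}.

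\medskip\noindent\textbf{Exponential Inequalities for Maximum Likelihood.} The weight in our proof has two factors, and each is classical on its own. Markov's inequality for a square-root likelihood ratio is the standard route to MLE bounds \cite{wong,zhang06}, including for adaptively collected data \cite{flambe}. The other factor is the exponential moment behind the lower-tail Chernoff bound; see \cite{zhang23} for a textbook account of both. What we add is to multiply the two factors, indexed by a pair of models, before taking any tail bound. This gives the single inequality \eqref{eq:key}, and it also accounts for the dependence of the center $\hP_t$ on the data.

\section{Conclusion}

The online guarantee of \cite{ye} follows from one inequality between three squared distances, and that inequality follows from Markov's inequality. The argument reduces the batch size by a factor of $T$ and also covers the offline setting. It never uses the form of $K$, so it applies to any regularizer, including none, for which the games have equilibria.

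\appendix

\section{Proofs for the Online Setting}\label{app:online}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $p,q,u\in[0,1]$,
\begin{equation}\label{eq:scalar}
\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}\le e^{-(p-q)^2/2},
\qquad
e^{-u}\le1-u/2 .
\end{equation}
The first bound is Cauchy--Schwarz for $(\sqrt p,\sqrt{1-q})$ and $(\sqrt q,\sqrt{1-p})$. The last holds at $u=0$ and $u=1$, hence in between by convexity.

Fix $P,Q\in\cP$ and let $\mu_s=\E_s[(P-Q)^2]$. Give each sample $(z,y)$ of batch $s$ the weight
\[
\bigg[\sqrt{\frac{Q(y|z)}{P^*(y|z)}}\;e^{(P^*(z)-Q(z))^2/2}\bigg]\cdot\Big[e^{\mu_s/2-(P(z)-Q(z))^2}\Big],
\]
where $P^*(y|z)>0$ almost surely. Condition on all earlier samples, which fixes $\mu_s$. By \eqref{eq:scalar}, the first bracket has mean at most $1$ over $y$ for every $z$, and the second has mean at most $e^{\mu_s/2}(1-\mu_s/2)\le1$ over $z$. So every weight has conditional mean at most $1$. The product of the weights over the batches $s<t$ is
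\[
W_{P,Q}=\sqrt{\frac{L_t(Q)}{L_t(P^*)}}\;\exp\Big(\frac m2\big[\hD_t(P^*,Q)+D_t(P,Q)-2\hD_t(P,Q)\big]\Big),
\]
and it therefore has mean at most $1$. By Markov's inequality, with probability at least $1-|\cP|^2e^{-m\lambda}$ we have $W_{P,Q}\le e^{m\lambda}$ for all pairs $(P,Q)$. Taking $Q=\hP_t$ and using $L_t(\hP_t)\ge L_t(P^*)$ gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Since $T|\cP|^2e^{-m\lambda}\le\delta$, with probability at least $1-\delta$ inequality \eqref{eq:key} holds for all $t\in[T]$. Setting $P=\hP_t$ in it gives $\hD_t(P^*,\hP_t)\le2\lambda$. Dropping its first term gives $\lambda+D_t(P,\hP_t)\le3\big(\lambda+\hD_t(P,\hP_t)\big)$ for every $P$, so $\tG_t\le\sqrt3\,\Gamma_t$.

Every preference function has $J_P(\pi,\pi)=1/2$. Taking $\pi=\pi^2$ on the left of \eqref{eq:nash} and $\pi=\pi^1$ on the right shows that every equilibrium has value $1/2$. Hence $J(\pi_*^1,\pi_*^2)=1/2\le J_{\hP_t}(\hpi_t^1,\pi)$ for all $\pi\in\Pi$. Subtract $J(\hpi_t^1,\pi)$ from both sides. The regularizers on the right cancel, and we get
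\[
J(\pi_*^1,\pi_*^2)-J(\hpi_t^1,\pi)
\le\hP_t(\hpi_t^1,\pi)-P^*(\hpi_t^1,\pi)
\le\sqrt{3\lambda}\,\tG_t(\hpi_t^1,\pi)
\le\sqrt{3\lambda}\,\tG_t .
\]
The second step takes $P=P^*$ in the definition of $\tG_t(\hpi_t^1,\pi)$, and the third is the choice of the enhancer. This proves \eqref{eq:main}. If $T>d(\cP,\lambda,T)$, then $\sum_{t\le T}\min(1,\Gamma_t^2)<T$, so some $t_0$ has $\Gamma_{t_0}<1$. For $\lambda\le\epsilon^2/9$ this gives $\Gap(\hpi_{t_0}^1)\le3\sqrt\lambda\le\epsilon$.
\end{proof}

\noindent\textbf{Approximate Enhancer.} If the enhancer's supremum is not attained, it is enough to reach a fraction $1/\sqrt2$ of it. The two upper bounds in \eqref{eq:main} then grow by a factor of $\sqrt2$. The choice $T\ge2d(\cP,\lambda,T)$ of \cite{ye} gives some $\Gamma_{t_0}\le1/\sqrt2$, which compensates for this.

\section{Proofs for the Offline Setting}\label{app:offline}

\subsection{Proof of Theorem~\ref{thm:offline}}

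We may assume $\cC<\infty$. Apply Lemma~\ref{lem:key} with $\lambda=\beta^2/n$, so that the failure probability is at most $\delta^2\le\delta$. Setting $P=\hP$ in \eqref{eq:key} gives $\hD(P^*)\le2\lambda$, that is, $P^*\in\widehat\cP$. For $P\in\widehat\cP$, adding \eqref{eq:key} at $P$ to \eqref{eq:key} at $P^*$ gives
\[
D(P)+D(P^*)\le2\hD(P)+4\lambda\le8\lambda .
\]
We have $J(\pi_*^1,\pi)\ge1/2$ for every $\pi\in\Pi$. Comparing both $P$ and $P^*$ with $\hP$ therefore yields
\[
J_P(\pi_*^1,\pi)\ge\tfrac12-\sqrt{\cC D(P)}-\sqrt{\cC D(P^*)}\ge\tfrac12-4\sqrt{\cC\lambda}.
\]
Using $P^*\in\widehat\cP$ and then the optimality of $\hpi$,
\[
\inf_\pi J(\hpi,\pi)\ge\inf_\pi\min_{P\in\widehat\cP}J_P(\hpi,\pi)\ge\inf_\pi\min_{P\in\widehat\cP}J_P(\pi_*^1,\pi)\ge\tfrac12-4\beta\sqrt{\cC/n}.
\]
This is the claim. \qed

\subsection{The Smaller Radius Does Not Suffice}\label{app:example}

Take one prompt, three responses $a,b,c$, a uniform $\pi_0$, and $\gamma=1/100$. Let $\cP=\{P^*,Q\}$, where
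\[
P^*(a,b)=\tfrac12+\gamma,\quad Q(a,b)=\tfrac12-\gamma,\quad P^*(a,c)=Q(a,c)=1,\quad P^*(b,c)=0,\quad Q(b,c)=1 .
\]
All $n=2k+1$ queries compare $a$ with $b$. Set $\delta=2e^{-3\gamma^2n}$, so that $\beta^2=6\gamma^2n$. The squared differences between the two models sum to $4\gamma^2n$ over the sample. Thus $r=\beta^2/2$ gives $\widehat\cP=\{\hP\}$.

If exactly $k$ labels equal $1$, then $\hP=Q$. This has probability
\[
\binom nk\big(\tfrac12+\gamma\big)^k\big(\tfrac12-\gamma\big)^{k+1}\ge\frac{(1-2\gamma)(1-4\gamma^2)^k}{n+1},
\]
which exceeds $\delta$ for large $n$ because $1-4\gamma^2>e^{-6\gamma^2}$. Fix such an $n$ and work on this event.

The output $\hpi$ is then a Nash policy of $J_Q$. Under $Q$, the response $b$ beats both others by a margin of at least $\gamma$, and $0\le K\le\eta^{-1}\log3$. Letting $\pi$ tend to the point mass at $b$ in $J_Q(\hpi,\pi)\ge1/2$ gives $1-\hpi(b)\le(\log3)/(\gamma\eta)$. In the same way, $1-\pi_*^1(a)\le(\log3)/(\gamma\eta)$.

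Now let $\eta\to\infty$. Since $c$ always beats $b$ under $P^*$, we have $\Gap(\hpi)\to1/2$. The largest difference between $P^*(a,\cdot)$ and $Q(a,\cdot)$ is $2\gamma$, and $D(P^*)=4\gamma^2$, so $\cC\to1$. Hence $4\beta\sqrt{\cC/n}\to4\sqrt6\,\gamma<1/10$. For large $\eta$, the bound therefore fails with probability greater than $\delta$.

\end{document}
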